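\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OP}{O_{\Prb}}
\newcommand{\oP}{o_{\Prb}}
\newcommand{\stab}{\overset{st}{\longrightarrow}}

\title{Viscosity Estimation for the Stochastic Navier-Stokes Equations with a No-Slip Boundary: a Phase Transition and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the viscosity $\nu$ of a 2D Navier-Stokes flow in a bounded domain from the first $N$ Fourier modes of one path, when the noise is $A^{-\gamma}dW$ and $A$ is the no-slip Stokes operator. Cialenco and Glatt-Holtz proved consistency of three estimators, and a central limit theorem with rate $N$ for one of them, when $1<\gamma<5/4$. We treat all $\gamma>1$ and show that a phase transition occurs at $5/4$. Above this value most of the information about $\nu$ comes from the wall. The optimal rate improves to $N^{\gamma-1/4}$, the limit law is mixed normal with a variance given by a boundary integral, and the estimator that ignores the nonlinearity converges to $0$. We construct an estimator that uses only the observed modes and attains the local asymptotic minimax bound, constant included.
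\end{abstract}

\section{Introduction}

The leading coefficient of a parabolic stochastic partial differential equation (SPDE) can often be read off from one trajectory on a fixed time interval. High Fourier modes relax quickly, so each of them behaves like a diffusion observed for a long time. For linear equations this idea was developed by Huebner and Rozovskii \cite{HR}, among others; see the survey \cite{Ci}.

The extension to nonlinear equations began with the work of Cialenco and Glatt-Holtz \cite{CG} on the Navier-Stokes system. They split the solution into a Gaussian part and a residual, and showed that the residual is the smoother of the two, so that the Gaussian part decides the asymptotics. Pasemann and Stannat \cite{PS} built a general theory for semilinear equations on this excess regularity. The same principle underlies the results for local measurements \cite{ACP} and for the primitive equations \cite{CHL}. Viscosity has also been estimated in the large time regime \cite{NS} and, for deterministic flows, by data assimilation \cite{CaHL,Ma,BH,MSW}. The present work concerns a natural situation in which the residual is the \emph{rougher} part.

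Let $\Dom\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. We consider
\begin{equation}\label{eq:NS}
\begin{gathered}
 dU+\big((U\cdot\nabla)U-\nu\Delta U+\nabla P\big)dt=\sum_{k\ge1}\lambda_k^{-\gamma}\Phi_k\,dW_k,\\
 \nabla\cdot U=0,\qquad U|_{\partial\Dom}=0,\qquad U(0)=U_0,
\end{gathered}
\end{equation}
on a fixed interval $[0,T]$. Here $(\lambda_k,\Phi_k)$ are the eigenpairs of the Stokes operator $A$, the $W_k$ are independent Brownian motions, and $\gamma>1$ is known. Write $U^N$ for the projection of $U$ on the first $N$ eigenfunctions and $B(U)$ for the Leray projection of $(U\cdot\nabla)U$. The estimators of \cite{CG} depend on a parameter $\alpha$. With $D_N=\int_0^T|A^{1+\alpha}U^N|^2dt$ they are
\begin{equation}\label{eq:est}
\begin{split}
 \hat\nu_N&=-\frac1{D_N}\int_0^T(A^{1+2\alpha}U^N,dU^N),\\
 \check\nu_N&=\hat\nu_N-\frac1{D_N}\int_0^T(A^{1+2\alpha}U^N,B(U^N))\,dt,\\
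 \tilde\nu_N&=\hat\nu_N-\frac1{D_N}\int_0^T(A^{1+2\alpha}U^N,B(U))\,dt.
\end{split}
\end{equation}
The first two are functions of $U^N$, while $\tilde\nu_N$ needs the whole solution.

The main theorem of \cite{CG} states that all three converge to $\nu$ in probability if $\alpha>\gamma-1$, and that $N(\tilde\nu_N-\nu)$ is asymptotically normal if $\alpha>\gamma-1/2$. On the torus this holds for all $\gamma>1$. For \eqref{eq:NS} it requires $\gamma<5/4$, a restriction described there as technical. The theory of \cite{PS} recovers these results and adds rates for $\check\nu_N$ and $\hat\nu_N$, but it also needs a smoother residual. We know of no earlier limit theorem for \eqref{eq:est} under no-slip conditions with $\gamma\ge5/4$.

We prove the following. The constants and the full ranges of $\alpha$ are given in Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:intro}
Let $\gamma>1$, $\alpha=\gamma$, $U_0\in D(A^{3/4})$, and put $r=\max\{1,\gamma-1/4\}$.
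\begin{itemize}
\item[(i)] Almost surely $\tilde\nu_N\to\nu$ and $\check\nu_N\to\nu$. The estimator $\hat\nu_N$ also converges almost surely. Its limit is $\nu$ if $\gamma<5/4$, lies strictly between $0$ and $\nu$ if $\gamma=5/4$, and is $0$ if $\gamma>5/4$.
\item[(ii)] $N^r(\tilde\nu_N-\nu)$ has a nondegenerate mixed normal limit. For $\gamma>5/4$ the conditional variance is an explicit multiple of
\[
 \nu^2\Big(\int_0^T\!\!\int_{\partial\Dom}|B(U)|^2\Big)^{-1}.
\]
\item[(iii)] There is an explicit estimator depending only on $U^N$ with the same rate and the same limit. In the local asymptotic minimax sense, no estimator depending only on $U^N$ does better.
\end{itemize}
\end{Thm}

Thus the theorem of \cite{CG}, as stated, fails for every $\gamma\ge5/4$. In exchange, for $\gamma>5/4$ the viscosity can be estimated at a rate faster than $N$, and the exponent grows without bound as the noise gets smoother.

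The reason is that $B(U)$ does not vanish on the wall, where it equals a tangential pressure gradient. Its Fourier coefficients therefore decay at a fixed rate, however smooth the noise is. Our first step is to compute this decay exactly. The second is to reach the rate $N^r$ without seeing the high modes. Since $r$ is arbitrarily large, these modes have to be reconstructed to a correspondingly high order, and the effect of their unobserved noise has to be removed by a decoupling argument.

Section~\ref{sec:setting} fixes the setting and proves the boundary asymptotics. Section~\ref{sec:est} introduces the new estimators and states the main theorem in full. Section~\ref{sec:proof} proves it, treating in turn the residual, consistency, the limit law, the new estimators and the lower bound.

\section{Mathematical Setting}\label{sec:setting}

\subsection{The Equation and its Function Spaces}

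Let $H$ be the space of divergence free fields in $L^2(\Dom)^2$ with zero normal trace, and $P_H$ the orthogonal projection on it. Put $V=H\cap H^1_0(\Dom)^2$ and $\tilde V=H\cap H^1(\Dom)^2$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Dom)$, $|\cdot|_\partial$ for the $L^2(\partial\Dom)$ norm of the trace, and $\|\cdot\|_p$ for the norm of $L^p((0,T)\times\Dom)$.

The Stokes operator $A=-P_H\Delta$ has domain $H^2(\Dom)^2\cap V$, and $|A^{1/2}u|=|\nabla u|$. Its orthonormal eigenfunctions are smooth up to the boundary, and by \cite{Me}
\begin{equation}\label{eq:weyl}
 \lambda_k/k\to4\pi/|\Dom|,
\end{equation}
where $|\Dom|$ is the area. Let $P_N$ be the projection on $H_N=\mathrm{span}\{\Phi_1,\dots,\Phi_N\}$, and set $Q_N=I-P_N$, $u^N=P_Nu$ and $u_k=(u,\Phi_k)$. By dominated convergence,
\begin{equation}\label{eq:small}
 \|A^au^N\|_2=o(\lambda_N^{a-b})\quad\text{if }u\in L^2(0,T;D(A^b))\text{ and }a>b.
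\end{equation}

The following exponents are fixed throughout:
\[
 \theta=\min\{\gamma-1,\tfrac14\},\qquad r=\gamma-\theta\ge1,\qquad s=\tfrac{1+\theta}2\in(\tfrac12,\tfrac58].
\]
We always assume that $\gamma>1$ and that $U_0\in D(A^{1/2+\theta})$ is deterministic. This is weaker than the assumption of \cite{CG} that $U_0\in D(A^\beta)$ for some $\beta>\gamma-1/2$.

We use the boundedness of $P_H$ on $H^1(\Dom)^2$ and the classical inequalities (see \cite{CF,Te})
\begin{equation}\label{eq:sob}
 |u|_{L^4}^2\le c|u||\nabla u|,\quad |u|_{L^\infty}^2\le c|u||Au|,\quad |u|_{H^2}\le c|Au|,\quad |u|_{L^\infty}\le c|A^su|.
\end{equation}
Let $B(u,v)=P_H(u\cdot\nabla v)$, $B(u)=B(u,u)$ and $\cL_uv=B(u,v)+B(v,u)$. The formula $\langle B(u,v),\phi\rangle=-\int_\Dom(u\cdot\nabla\phi)\cdot v$ defines $B(u,v)\in V'$ whenever $u,v\in H$ and $u\otimes v\in L^2$. We have
\begin{equation}\label{eq:B}
 |A^{-1/2}B(u,v)|\le|u\otimes v|,\qquad |B(u)|\le c|A^su|^2,\qquad \langle B(u,v),v\rangle=0\quad(u,v\in V).
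\end{equation}

With $W=\sum_k\Phi_kW_k$, equation \eqref{eq:NS} reads
\begin{equation}\label{eq:abs}
 dU+(\nu AU+B(U))\,dt=A^{-\gamma}dW,\qquad U(0)=U_0.
\end{equation}
For $U_0\in V$ and any noise coefficient that is Hilbert-Schmidt from $H$ to $V$, such as $A^{-\gamma}$, there is a unique solution with paths in $C([0,T];V)\cap L^2(0,T;D(A))$, adapted to the driving noise \cite[Theorem 2.6]{CG}. The usual two-dimensional energy estimate for a difference of solutions gives uniqueness, path by path, in the larger class $C([0,T];H)\cap L^2(0,T;V)$. Following \cite{CG} we put $F=B(U)$ and split $U=X+R$, $X=\bar U+S$, where
\[
 \bar U(t)=\int_0^te^{-\nu(t-t')A}A^{-\gamma}dW,\quad S(t)=e^{-\nu tA}U_0,\quad R(t)=-\int_0^te^{-\nu(t-t')A}F\,dt'.
\]
The symbols $O$ and $o$ refer to almost sure bounds as $N\to\infty$, with random constants. The symbols $\OP$ and $\oP$ refer to bounds in probability.

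\subsection{The Linear Part and Two Limit Theorems}

From \cite[Lemma 2.1]{CG} we take the following facts. The processes $\bar u_k$ are independent,
\[
 \E\int_0^T\bar u_k^2\,dt=\frac{T+o(1)}{2\nu}\lambda_k^{-1-2\gamma},\qquad \mathrm{Var}\int_0^T\bar u_k^2\,dt\le c\lambda_k^{-3-4\gamma},
\]
and almost surely
\begin{equation}\label{eq:linreg}
 \bar U\in C([0,T];D(A^{1/2+b}))\cap L^2(0,T;D(A^{1+b}))\qquad\text{for all }b<\gamma-1.
\end{equation}
The function $S$ lies in the same space with $b=\theta$, so $X$ lies in it for every $b<\theta$. Kolmogorov's strong law, \eqref{eq:weyl}, and \eqref{eq:small} applied to $S$ show that, if $\gamma\le5/4$ and $a>\theta$,
\begin{equation}\label{eq:lininfo}
 \lambda_N^{-2(a-\theta)}\|A^{1+a}X^N\|_2^2\to\frac{\cI}{2(a-\theta)}\quad\text{a.s.},\qquad \cI:=\frac{T|\Dom|}{8\pi\nu}.
\end{equation}

Let $\mathcal F^W$ be the $\sigma$-field generated by $W$ on $[0,T]$, and let $\cZ$ be a standard normal variable independent of it. We write $Y_N\stab Y$ (stable convergence) if $(Y_N,Y')\to(Y,Y')$ in law for every $\mathcal F^W$-measurable $Y'$. The next lemma is classical in substance (compare \cite[Chapter IX.7]{JS}), and we prove the form that we need.

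\begin{Lem}\label{lem:mart}
Let $h^N$ be predictable $H$-valued processes with $\|h^N\|_2<\infty$, and let $M^N_t=\int_0^t(h^N,dW)$.
\begin{itemize}
\item[(i)] If $\|h^N\|_2=O(\lambda_N^m)$, then $M_T^N=O(\lambda_N^m\log N)$.
\item[(ii)] Suppose that, in probability, $\|h^N\|_2^2$ tends to a finite $\mathcal F^W$-measurable $\mathcal V$ and $\int_0^T(h^N,\Phi_k)^2dt\to0$ for each $k$. Then $M_T^N\stab\mathcal V^{1/2}\cZ$.
\end{itemize}
\end{Lem}

\begin{proof}
For (i), use the exponential inequality $\Prb(|M_T^N|>x,\ \|h^N\|_2^2\le y)\le2e^{-x^2/2y}$ with $x=2\lambda_N^m\log N$ and $y=\lambda_N^{2m}\log N$, and then the Borel-Cantelli lemma.

For (ii), let $\tau_N\le T$ stop $M^N$ when its bracket reaches a level $K$. For $p\in\mathbb R$ and deterministic $\psi\in L^2(0,T;H_n)$ put
\[
 E_N=\exp\big(ipM^N_{\tau_N}+\tfrac{p^2}2\langle M^N\rangle_{\tau_N}\big),\qquad G=\exp\Big(i\int_0^T(\psi,dW)+\tfrac12\|\psi\|_2^2\Big).
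\]
Then $E_NG\exp(p\int_0^{\tau_N}(h^N,\psi)dt)$ is the final value of a bounded exponential martingale, so it has mean one. Its last factor is uniformly bounded and tends to one in probability. Hence $\E E_NG\to1=\E G$. The $E_N$ are uniformly bounded and the variables $G$ span a dense subspace of $L^2(\mathcal F^W)$, so $\E E_NG\to\E G$ for all $G\in L^2(\mathcal F^W)$. Take $G=\exp(iqY'-p^2(\mathcal V\wedge K)/2)$ and note that $\langle M^N\rangle_{\tau_N}\to\mathcal V\wedge K$. We get
\[
 \E\exp(ipM^N_{\tau_N}+iqY')\to\E\exp\big(iqY'-p^2(\mathcal V\wedge K)/2\big).
\]
Since $\limsup_N\Prb(\tau_N<T)\le\Prb(\mathcal V\ge K)$, we may let $K\to\infty$.
\end{proof}

\subsection{Fourier Coefficients of a Field that Slips along the Wall}

The embedding $\tilde V\subset D(A^b)$ for $b<1/4$ is well known, and it is the origin of the bound on $\gamma$ in \cite{CG}. We need the exact behavior past $1/4$. The result is an analogue, for the Stokes operator, of the first boundary term in heat content asymptotics \cite{BG}. The test field in its proof is a stream function corrector of the kind used by Kato \cite{Ka}.

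\begin{Prop}\label{prop:trace}
Let $f\in\tilde V$ and $a>1/4$. Then
\begin{equation}\label{eq:trace}
 \lim_{N\to\infty}\lambda_N^{1/2-2a}|A^af^N|^2=\frac{|f|_\partial^2}{\pi(2a-1/2)}.
\end{equation}
Moreover, with constants independent of $f$ and $N$,
\begin{equation}\label{eq:tracebd}
 |A^af^N|\le c_a\lambda_N^{a-1/4}|f|_{H^1},\qquad |Q_Nf|\le c\lambda_N^{-1/4}|f|_{H^1}.
\end{equation}
In particular $\tilde V$ embeds continuously in $D(A^b)$ for $b<1/4$.
\end{Prop}

\begin{proof}
Minimizing one coefficient at a time shows that
\[
 K_\epsilon:=\min_{v\in V}\big(|f-v|^2+\epsilon^2|\nabla v|^2\big)=\sum_k\frac{\epsilon^2\lambda_k}{1+\epsilon^2\lambda_k}f_k^2 .
\]
We first prove that
\begin{equation}\label{eq:K}
 K_\epsilon\le c\epsilon|f|_{H^1}^2\quad(\epsilon>0),\qquad \lim_{\epsilon\to0}\epsilon^{-1}K_\epsilon=|f|_\partial^2.
\end{equation}

\emph{Upper bound.} The extension of $f$ by zero is divergence free on $\mathbb R^2$. Hence $f=\nabla^\perp\psi$, where $\nabla^\perp=(-\partial_2,\partial_1)$ and $\psi\in H^2(\Dom)$ is constant on each boundary component. Work in a collar of $\partial\Dom$ on which $d=\mathrm{dist}(\cdot,\partial\Dom)$ is smooth, and subtract these constants there, so that $\psi=0$ on $\partial\Dom$. Let $g$ be the trace of $\nabla d\cdot\nabla\psi$, extended as a constant along the normal segments. On the boundary $\nabla\psi=g\nabla d$, so $|g|_\partial=|f|_\partial$.

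Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and support in $[0,M]$. For small $\epsilon$, let $\mathcal O(\epsilon^i)$ denote a function whose norm in $L^2(\{d<M\epsilon\})$ is at most $c_\chi\epsilon^i|f|_{H^1}$. Poincar\'e's inequality on the normal segments gives
\[
 \psi=\mathcal O(\epsilon),\qquad\nabla\psi=g\nabla d+\mathcal O(\epsilon),\qquad \psi=gd+\mathcal O(\epsilon^2).
\]
Put $\psi_\epsilon=\chi(d/\epsilon)\psi$ and $\omega(z)=(z\chi(z))'$. Expanding the derivatives of $\psi_\epsilon$ by the product rule and inserting these three relations, we obtain
\[
 \nabla\psi_\epsilon=\omega(d/\epsilon)\,g\nabla d+\mathcal O(\epsilon),\qquad
 \epsilon\nabla^2\psi_\epsilon=\omega'(d/\epsilon)\,g\,\nabla d\otimes\nabla d+\mathcal O(\epsilon).
\]
The field $v=f-\nabla^\perp\psi_\epsilon$ belongs to $V$, and the Jacobian of the normal coordinates differs from one by at most $cd$. Therefore
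\[
 K_\epsilon^{1/2}\le(\epsilon+c_\chi\epsilon^2)^{1/2}\,|\omega|_{H^1(0,\infty)}\,|f|_\partial+c_\chi\epsilon|f|_{H^1}.
\]
Together with $K_\epsilon\le|f|^2$, this proves the inequality in \eqref{eq:K}. Now take $\chi(z)=z^{-1}(1-e^{-z})\chi_0(z/M)$, with a cutoff $\chi_0$ equal to one near zero. As $M\to\infty$, the function $\omega$ converges in $H^1(0,\infty)$ to $e^{-z}$, which has norm one. Thus $\limsup\epsilon^{-1}K_\epsilon\le|f|_\partial^2$.

\emph{Lower bound.} Let $v$ be the minimizer and $u=f-v$. Let $\mathbf n$ be a smooth extension of the outer normal, of length at most one. Then
\[
 |f|_\partial^2=\int_\Dom\nabla\cdot\big((u\cdot u)\mathbf n\big)\le2|u||\nabla v|+2|u||\nabla f|+c|u|^2
 \le\epsilon^{-1}K_\epsilon+2K_\epsilon^{1/2}|\nabla f|+cK_\epsilon .
\]
Since $K_\epsilon\to0$, \eqref{eq:K} follows.

\emph{Conclusion.} Let $m(x)=\sum_{\lambda_k\le x}\lambda_kf_k^2$, so that $K_{x^{-1/2}}=\int_0^\infty(x+y)^{-1}dm(y)$. We use the Tauberian theorem for the Stieltjes transform \cite[Theorem 1.7.4]{BGT}: if $m$ is nondecreasing, $m(0)=0$ and $x^{1/2}\int_0^\infty(x+y)^{-1}dm(y)\to C\ge0$, then $x^{-1/2}m(x)\to2C/\pi$. Here $C=|f|_\partial^2$. Also $m(x)\le2xK_{x^{-1/2}}\le cx^{1/2}|f|_{H^1}^2$. Insert both facts in
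\[
 \sum_{\lambda_k\le x}\lambda_k^{2a}f_k^2=x^{2a-1}m(x)-(2a-1)\int_0^xy^{2a-2}m(y)\,dy .
\]
As $|A^af^N|^2$ lies between the values of this sum at $x=\lambda_N-1$ and $x=\lambda_N$, we get \eqref{eq:trace} and the first bound in \eqref{eq:tracebd}. The second follows from $|Q_Nf|^2\le2K_\epsilon$ with $\epsilon=\lambda_N^{-1/2}$, and the embedding follows from it by dyadic summation.
\end{proof}

\subsection{The Nonlinear Term and its Trace}

\begin{Lem}\label{lem:F}
Almost surely $U\in C([0,T];D(A^s))$, $F\in C([0,T];H)\cap L^2(0,T;\tilde V)$, and
\begin{equation}\label{eq:cB}
 \cB:=\frac1{\pi\nu^2}\int_0^T|B(U)|_\partial^2\,dt\in(0,\infty).
\end{equation}
In particular $\|U\|_\infty<\infty$ and $\|Q_NU\|_\infty\le c\sup_t|A^sQ_NU|\to0$.
\end{Lem}

\begin{proof}
By \eqref{eq:sob}, $|F|\le c|U|^{1/2}|AU|^{1/2}|\nabla U|\in L^4(0,T)$. The operator norm of $A^se^{-\nu tA}$ is at most $ct^{-s}\in L^{4/3}(0,T)$. So $R$, and by \eqref{eq:linreg} also $U$, is continuous in $D(A^s)$, and $F$ is continuous in $H$. The inequality $|\nabla U|_{L^4}^2\le c|U|_{L^\infty}|U|_{H^2}$ then gives $|F|_{H^1}\le c\|U\|_\infty|AU|\in L^2(0,T)$.

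It remains to show that $\cB>0$. For $u\in D(A)$, the field $G=B(u)-u\cdot\nabla u\in H^1$ is curl free and has the same trace as $B(u)$. The field $\nabla^\perp(x_1x_2)=(-x_1,x_2)$ is a gradient, so it is orthogonal to $B(u)$. If $\tau$ is the positively oriented unit tangent, Green's formula and an integration by parts give
\[
 \int_{\partial\Dom}x_1x_2\,B(u)\cdot\tau=\int_\Dom(-x_1,x_2)\cdot G
 =\int_\Dom\big((u\cdot\mathbf e_2)^2-(u\cdot\mathbf e_1)^2\big)=:q(u,u).
\]
The symmetric bilinear form $q$ is bounded on $H$. It is not zero, as one sees by taking a stream function that is a bump with different widths in the two coordinate directions.

On the event $\{\cB=0\}$, the continuous semimartingale $q(U,U)$ vanishes on $[0,T]$. Hence so does its quadratic variation $4\sum_k\lambda_k^{-2\gamma}\int_0^Tq(U,\Phi_k)^2dt$, up to a null set. Each semimartingale $q(U,\Phi_k)$ then vanishes on this event, and so does its quadratic variation $T\sum_l\lambda_l^{-2\gamma}q(\Phi_l,\Phi_k)^2$. This number is deterministic, and it is positive for some $k$. Therefore $\Prb(\cB=0)=0$.
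\end{proof}

\section{The Estimators: Heuristics and the Main Results}\label{sec:est}

The discussion before the theorem is only motivation. The choice $\alpha=\gamma$ makes $\tilde\nu_N$ the formal maximum likelihood estimator, with observed information $\|A^{1+\gamma}U^N\|_2^2$. The Gaussian part contributes order $N^2$ to it. At high frequencies $R$ should be close to $-(\nu A)^{-1}F$, which by Proposition~\ref{prop:trace} contributes order $N^{2\gamma-1/2}$. The two orders cross at $\gamma=5/4$. Accordingly, with $\cI$ and $\cB$ from \eqref{eq:lininfo} and \eqref{eq:cB}, we define
\[
 \Xi=\begin{cases}\cI,&\gamma<5/4,\\ \cI+\cB,&\gamma=5/4,\\ \cB,&\gamma>5/4,\end{cases}
 \qquad\qquad\Gamma=\frac{\Xi}{2r}.
\]

To imitate $\tilde\nu_N$ with $U^N$ alone, we recover the high modes from their own equation with the noise left out. Slaving high modes to low ones goes back to \cite{FMT,OT}, and alternating between state and parameter updates is familiar from \cite{CaHL,Ma}. Let
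\[
 (\cK_\mu G)(t)=-\int_0^te^{-\mu(t-t')A}Q_NG(t')\,dt'\quad(\mu>0),\qquad\cK_\mu=0\quad(\mu\le0).
\]
Put $t_N=T/\sqrt{N+1}$. Starting from $U^{(0)}=U^N$, define for $j\ge0$
\begin{equation}\label{eq:new}
\begin{split}
 \nu_N^{(j)}&=-\frac{\int_{t_N}^T(A^{1+2\gamma}U^N,dU^N)+\int_{t_N}^T(A^{1+2\gamma}U^N,B(U^{(j)}))\,dt}{\int_{t_N}^T|A^{1+\gamma}U^N|^2dt},\\
 U^{(j+1)}&=U^N+\cK_{\nu_N^{(j)}}B(U^{(j)}).
\end{split}
\end{equation}
Each step solves one linear Stokes problem. By \eqref{eq:B} all the $U^{(j)}$ are continuous in $D(A^s)$. The interval $[0,t_N]$ is omitted because $Q_NU_0$ is unknown. By It\^o's formula the stochastic integral is a function of $U^N(t_N)$ and $U^N(T)$, so $\nu_N^{(j)}$ is a measurable function of the path $U^N$.

To compare estimators, let $\ell\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Let $\E_\mu$ denote expectation when the viscosity is $\mu$, with $U_0$ unchanged. For a measurable function $\vartheta_N$ of $U^N$ put
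\[
 \mathcal R_N(\vartheta_N,C)=\sup_{\mu>0,\ |\mu-\nu|\le C\lambda_N^{-r}}\E_\mu\,\ell\big(\lambda_N^r(\vartheta_N-\mu)\big).
\]

\begin{Thm}\label{thm:main}
Let $\gamma>1$ and $U_0\in D(A^{1/2+\theta})$, where $\theta=\min\{\gamma-1,1/4\}$, and let $r=\gamma-\theta$.
\begin{itemize}
\item[(i)] If $\alpha>\theta$, then almost surely $\tilde\nu_N\to\nu$ and $\check\nu_N-\tilde\nu_N=O(N^{-1/2})$. If also $\gamma<5/4$, then $\hat\nu_N\to\nu$ almost surely.
\item[(ii)] If $\alpha>1/4$, then almost surely
\[
 \lambda_N^{1/2-2\theta}(\hat\nu_N-\nu)\to-\nu\,\frac{\alpha-\theta}{\alpha-1/4}\,\frac{\cB}{\Xi}<0.
\]
Thus $\hat\nu_N$ has the exact rate $N^{5/2-2\gamma}$ for $\gamma<5/4$, tends to $\nu\cI/(\cI+\cB)$ for $\gamma=5/4$, and tends to $0$ for $\gamma>5/4$.
\item[(iii)] If $2\alpha>\gamma+\theta$, then
\[
 \lambda_N^r(\tilde\nu_N-\nu)\stab\Big(\frac{2(\alpha-\theta)^2}{(2\alpha-\gamma-\theta)\,\Xi}\Big)^{1/2}\cZ .
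\]
\item[(iv)] For every fixed integer $j\ge2r$, $\ \lambda_N^r(\nu_N^{(j)}-\nu)\stab\Gamma^{-1/2}\cZ$.
\item[(v)] Every sequence of estimators $\vartheta_N$ based on $U^N$ satisfies
\[
 \lim_{C\to\infty}\liminf_{N\to\infty}\mathcal R_N(\vartheta_N,C)\ge\E\,\ell(\Gamma^{-1/2}\cZ).
\]
For $j\ge2r$ and every $C$, $\ \mathcal R_N(\nu_N^{(j)},C)\to\E\,\ell(\Gamma^{-1/2}\cZ)$.
\end{itemize}
\end{Thm}

By \eqref{eq:weyl} this contains Theorem~\ref{thm:intro}. For $\gamma<5/4$, part (i) strengthens the consistency in \cite[Theorem 3.1]{CG} to almost sure convergence, and part (iii) is the central limit theorem proved there. The constant $\lambda_1$ in the variance formula of that paper should be read as the limit in \eqref{eq:weyl}.

\section{Proof of the Main Theorem}\label{sec:proof}

Everything rests on the growth of $\|A^{1+a}U^N\|_2$, which we determine first.

\subsection{The Exact Size of the Residual}

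\begin{Lem}\label{lem:R}
For $a>1/4$, almost surely,
\[
 \lambda_N^{1/2-2a}\|A^aF^N\|_2^2\to\frac{\nu^2\cB}{2a-1/2},\qquad \|\nu A^{1+a}R^N+A^aF^N\|_2=o(\lambda_N^{a-1/4}).
\]
\end{Lem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:trace}, Lemma~\ref{lem:F} and dominated convergence. The second is a deterministic fact about the problem $\partial_tR+\nu AR=-F$, $R(0)=0$, for an arbitrary $F\in L^2(0,T;\tilde V)$. Young's inequality for convolutions gives $\nu\lambda_k|R_k|_{L^2(0,T)}\le|F_k|_{L^2(0,T)}$. By \eqref{eq:tracebd}, the linear maps
\[
 F\mapsto\lambda_N^{1/4-a}A^aP_N(\nu AR+F)=-\lambda_N^{1/4-a}A^a\partial_tR^N
\]
are therefore bounded from $L^2(0,T;\tilde V)$ to $L^2(0,T;H)$, uniformly in $N$. So it suffices to treat $F$ in the dense subspace $C_c^1((0,T);\tilde V)$. For such $F$, the derivative $\partial_tR$ solves the same problem with $\partial_tF$ in place of $F$, and $\nu\|A\partial_tR\|_2\le\|\partial_tF\|_2$. Hence $\|A^a\partial_tR^N\|_2=O(\lambda_N^{\max\{a-1,0\}})=o(\lambda_N^{a-1/4})$.
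\end{proof}

The next lemma says that the linear part oscillates too fast in time to correlate with $F$.

\begin{Lem}\label{lem:cross}
For $a>1/4$, almost surely $\int_0^T(A^{1+2a}X^N,F)\,dt=o(\lambda_N^{2a-1/2})$.
\end{Lem}

\begin{proof}
Choose $m$ with $\max\{0,2a-\frac12-\theta\}<m<2a-\frac12$, and put $\zeta=A^{2a}X^N$. Since $2a-m<\frac12+\theta$, the regularity of $X$ gives
\begin{equation}\label{eq:zeta}
 \sup_t|\zeta|+\|\nabla\zeta\|_2=O(\lambda_N^m).
\end{equation}
We have $d\zeta=-\nu A\zeta\,dt+A^{2a-\gamma}P_NdW$ and $dU=G\,dt+A^{-\gamma}dW$, where $G=-\nu AU-F\in L^2(0,T;H)$. The map $(u,\zeta)\mapsto\langle B(u),\zeta\rangle$ is a continuous polynomial on $H\times H_N$, so It\^o's formula applies:
\begin{align*}
 \nu\int_0^T(A\zeta,F)\,dt={}&-(F,\zeta)\Big|_0^T+\int_0^T\langle\cL_UG,\zeta\rangle dt+\sum_k\lambda_k^{-2\gamma}\int_0^T\langle B(\Phi_k),\zeta\rangle dt\\
 &+\sum_{k\le N}\lambda_k^{2a-2\gamma}\int_0^T\langle\cL_U\Phi_k,\Phi_k\rangle dt+\int_0^T(h,dW).
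\end{align*}
Here $(h,\phi)=\langle\cL_UA^{-\gamma}\phi,\zeta\rangle+(A^{2a-\gamma}F^N,\phi)$ for $\phi\in H$.

The first two terms are $O(\lambda_N^m)$ by \eqref{eq:B}, \eqref{eq:zeta} and Lemma~\ref{lem:F}. So is the third, because $|\Phi_k|_{L^4}^2\le c\lambda_k^{1/2}$ and $\sum\lambda_k^{1/2-2\gamma}<\infty$. The fourth is at most $2T\|U\|_\infty\sum_{k\le N}\lambda_k^{2a-2\gamma+1/2}$. Since $\gamma\ge1+\theta$, the exponent is less than $m-1$, so this is $O(\lambda_N^m)$ as well. Finally, $2a-\gamma<m$ gives $\|h\|_2=O(\lambda_N^m)$, and the last term is $O(\lambda_N^m\log N)$ by Lemma~\ref{lem:mart}(i).
\end{proof}

\begin{Prop}\label{prop:info}
For $a>\theta$, almost surely,
\begin{equation}\label{eq:info}
 \lambda_N^{-2(a-\theta)}\|A^{1+a}U^N\|_2^2\to\frac{\Xi}{2(a-\theta)}\in(0,\infty).
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
 \|\nabla Q_NU\|_2=O(\lambda_N^{-1/2-\theta}),\qquad\|Q_NU\|_2=O(\lambda_N^{-1-\theta}).
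\end{equation}
\end{Prop}

\begin{proof}
If $\gamma<5/4$, then $\theta<1/4$. Hence $F\in L^2(0,T;D(A^\theta))$ and $R\in L^2(0,T;D(A^{1+\theta}))$. By \eqref{eq:small} the residual is negligible, and \eqref{eq:lininfo} applies. If $\gamma>5/4$, then $X\in L^2(0,T;D(A^{5/4}))$ is negligible, and Lemma~\ref{lem:R} applies. If $\gamma=5/4$, both parts contribute. By \eqref{eq:lininfo} and Lemmas~\ref{lem:R} and \ref{lem:cross}, the cross term is
\[
 \int_0^T(A^{1+a}X^N,A^{1+a}R^N)\,dt=-\frac1\nu\int_0^T(A^{1+2a}X^N,F)\,dt+o(\lambda_N^{2a-1/2})=o(\lambda_N^{2a-1/2}).
\]
This proves \eqref{eq:info}. Taking $a=1$, we get $\|\nabla(P_{2n}-P_n)U\|_2\le\lambda_n^{-3/2}\|A^2U^{2n}\|_2=O(n^{-1/2-\theta})$. Summation over $n=2^iN$ gives \eqref{eq:tail}.
\end{proof}

\begin{Rmk}
By \eqref{eq:small} and \eqref{eq:info}, almost surely $U\notin L^2(0,T;D(A^{5/4}))$, however large $\gamma$ is. So the higher regularity in the scale $D(A^\beta)$ that holds on the torus does not extend to no-slip flows. This settles in the negative a possibility raised in \cite[Remark 2.7(ii)]{CG}.
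\end{Rmk}

\subsection{Consistency and its Failure}

We prove parts (i) and (ii). Substituting \eqref{eq:abs} in \eqref{eq:est} gives
\begin{equation}\label{eq:rep}
 \tilde\nu_N-\nu=-\frac{M_N}{D_N},\qquad M_N=\int_0^T(A^{1+2\alpha-\gamma}U^N,dW).
\end{equation}
For $\alpha>\theta$, the denominator has exact order $\lambda_N^{2(\alpha-\theta)}$ by \eqref{eq:info}. Lemma~\ref{lem:mart}(i) and \eqref{eq:info} with $a=\theta+m$ give
\begin{equation}\label{eq:M}
 M_N=O(\lambda_N^m\log N)\qquad\text{for every }m>\max\{0,2\alpha-\gamma-\theta\}.
\end{equation}
We may take $m<2(\alpha-\theta)$, so $\tilde\nu_N\to\nu$. Next, by \eqref{eq:B}, \eqref{eq:info} and \eqref{eq:tail},
\[
 |\check\nu_N-\tilde\nu_N|\le\frac{(\|U\|_\infty+\|U^N\|_\infty)\,\|Q_NU\|_2\,\|A^{3/2+2\alpha}U^N\|_2}{D_N}=O(\lambda_N^{-1/2}).
\]
If $\gamma<5/4$, then $F\in L^2(0,T;D(A^\theta))$, and \eqref{eq:small} gives $|\hat\nu_N-\tilde\nu_N|\le D_N^{-1/2}\|A^\alpha F^N\|_2\to0$. This proves (i).

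Now let $\alpha>1/4$. In \eqref{eq:M} we may take $m<2\alpha-1/2$. Lemmas~\ref{lem:R} and \ref{lem:cross} then yield
\begin{align*}
 D_N(\hat\nu_N-\nu)&=\int_0^T(A^{1+\alpha}R^N,A^\alpha F^N)\,dt+\int_0^T(A^{1+2\alpha}X^N,F)\,dt-M_N\\
 &=-\Big(\frac{\nu\cB}{2\alpha-1/2}+o(1)\Big)\lambda_N^{2\alpha-1/2}.
\end{align*}
Dividing by $D_N$ and using \eqref{eq:info} proves (ii).

\subsection{Asymptotic Mixed Normality}

Let $b=2\alpha-\gamma-\theta>0$, which implies $\alpha>\theta$. Put $h^N=-\lambda_N^{-b}A^{1+2\alpha-\gamma}U^N$. By \eqref{eq:info}, $\|h^N\|_2^2\to\Xi/(2b)$. Each fixed coordinate of $h^N$ tends to zero because $b>0$. Lemma~\ref{lem:mart}(ii) gives $-\lambda_N^{-b}M_N\stab(\Xi/(2b))^{1/2}\cZ$. Since $b+r=2(\alpha-\theta)$, part (iii) follows from \eqref{eq:rep} and \eqref{eq:info}.

For $\alpha=\gamma$ we have shown in particular that
\begin{equation}\label{eq:Delta}
 \Delta_N:=-\lambda_N^{-r}\int_0^T(A^{1+\gamma}U^N,dW)\stab\Delta:=\Gamma^{1/2}\cZ,\qquad\lambda_N^{-2r}\|A^{1+\gamma}U^N\|_2^2\to\Gamma .
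\end{equation}

\subsection{Reaching the Rate with the Observed Modes}

In the rest of the paper $\lambda=\lambda_N$. We also set
\[
 \xi=Q_N\bar U,\qquad\delta=\lambda^{-\gamma-1/2},\qquad w(t)=\min\{1,e^{\nu\lambda(t-t_N)/4}\},
\]
and, for $G\in L^2(0,T;V')$,
\[
 [G]=\|wA^{-1/2}G\|_2,\qquad J_N(G)=\lambda^{-r}\int_{t_N}^T\langle G,A^{1+2\gamma}U^N\rangle\,dt .
\]
The weight $w$ equals one on $[t_N,T]$ and serves only to suppress $Q_NU_0$. By \eqref{eq:info} with $a=2\gamma+1/2$,
\begin{equation}\label{eq:J}
 |J_N(G)|\le O(\delta^{-1})\,[G],\qquad\text{uniformly in }G.
\end{equation}

Proposition~\ref{prop:info} holds on every interval $[0,t]$, and the corresponding $\Xi$ tends to zero with $t$. Hence $\int_0^{t_N}|A^{1+\gamma}U^N|^2dt=o(\lambda^{2r})$, and removing $[0,t_N]$ changes both quantities in \eqref{eq:Delta} by $\oP(1)$. Substituting \eqref{eq:abs} in \eqref{eq:new} therefore gives
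\begin{equation}\label{eq:repj}
 \lambda^r(\nu_N^{(j)}-\nu)=\frac{\Delta_N+J_N(G_j)+\oP(1)}{\Gamma+o(1)},\qquad G_j:=B(U)-B(U^{(j)}).
\end{equation}
Part (iv) will follow once we show that $J_N(G_j)=\oP(1)$ for $j\ge2r$. We begin with two elementary lemmas.

\begin{Lem}\label{lem:K}
For $\mu\ge\nu/2$, with $c$ independent of $\mu$ and $N$,
\begin{gather*}
 \|w\cK_\mu G\|_2\le c\lambda^{-1/2}[G],\qquad \|\cK_\mu G\|_2\le c\lambda^{-1/2}\|A^{-1/2}G\|_2,\\
 \|(\cK_\mu-\cK_\nu)G\|_2\le c|\mu-\nu|\,\|A^{-1}Q_NG\|_2,\qquad \sup_t|A^s\cK_\mu G|\le c\lambda^{s-1}\sup_t|G|.
\end{gather*}
\end{Lem}

\begin{proof}
For $k>N$ and $t,t'\ge0$ we have
\[
 w(t'+t)e^{-\mu\lambda_kt}\le w(t')e^{-\nu\lambda_kt/4},\qquad|e^{-\mu\lambda_kt}-e^{-\nu\lambda_kt}|\le|\mu-\nu|\lambda_kt\,e^{-\nu\lambda_kt/2}.
\]
Young's inequality, applied to each mode, gives the first three bounds. The last follows by integrating $\lambda_k^se^{-\mu\lambda_kt}\le ct^{-s}e^{-\nu\lambda t/4}$.
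\end{proof}

\begin{Lem}\label{lem:gauss}
For deterministic $\phi\in H$ and $h\in L^2(0,T;H)$,
\begin{equation}\label{eq:gauss}
 \E(\xi(t),\phi)^2\le c\lambda^{-1-2\gamma}|Q_N\phi|^2,\qquad\E\Big(\int_0^T(\xi,h)\,dt\Big)^2\le c\lambda^{-2-2\gamma}\|h\|_2^2 .
\end{equation}
Moreover $\|\xi\|_2+\|\xi\|_4=\OP(\lambda^{-\gamma})$ and $\|\xi\|_\infty=o(1)$.
\end{Lem}

\begin{proof}
The first bound follows from independence and $\E\bar u_k(t)^2\le\lambda_k^{-1-2\gamma}/(2\nu)$. For the second, write
\[
 \int_0^T\bar u_kh_k\,dt=\lambda_k^{-\gamma}\int_0^T\Big(\int_{t'}^Te^{-\nu\lambda_k(t-t')}h_k(t)\,dt\Big)dW_k(t')
\]
and use the It\^o isometry and Young's inequality.

By \eqref{eq:sob}, $|u|_{L^\infty}^2\le c\lambda_n|u|^2$ on $H_n$. By duality $\sum_{k\le n}|\Phi_k(x)|^2\le c\lambda_n$ at every point $x$. Dyadic summation shows that the Gaussian vector $\xi(t,x)$ has variance at most $c\lambda^{-2\gamma}$, so $\E\|\xi\|_4^4\le c\lambda^{-4\gamma}$. The last claim holds because $\bar U\in C([0,T];D(A^s))$.
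\end{proof}

The reconstruction \eqref{eq:new} misses $\xi$, and \eqref{eq:J} only gives $J_N(\cL_U\xi)=\OP(\lambda^{1/2})$. To do better we first show that transport moves little of $\xi$ into the observed modes.

\begin{Lem}\label{lem:local}
$\|A^{-1/2}P_N\cL_U\xi\|_2=\oP(\lambda^{-\gamma})$.
\end{Lem}

\begin{proof}
For every $n$, the left side is at most
\[
 \sum_{i\le n}\sup_t|u_i|\;\|A^{-1/2}P_N\cL_{\Phi_i}\xi\|_2+2\|Q_nU\|_\infty\|\xi\|_2 ,
\]
where $u_i=(U,\Phi_i)$. By Lemmas~\ref{lem:F} and \ref{lem:gauss}, it is enough to prove the claim with $U$ replaced by a fixed eigenfunction $\phi$. Constants may now depend on $\phi$.

The Lie bracket $z_k=\phi\cdot\nabla\Phi_k-\Phi_k\cdot\nabla\phi$ is smooth and divergence free, and it vanishes on $\partial\Dom$. So $z_k\in D(A)$, and $|z_k|\le c\lambda_k^{1/2}$. Write $-\Delta\Phi_k+\nabla\pi_k=\lambda_k\Phi_k$, where $|\Phi_k|_{H^2}+|\nabla\pi_k|\le c\lambda_k$. Up to terms whose $L^2$ norm is at most $c\lambda_k$, the field $(-\Delta-\lambda_k)z_k$ equals $-(\phi\cdot\nabla)\nabla\pi_k$, and hence equals $-\nabla(\phi\cdot\nabla\pi_k)$. The projection $P_H$ removes this gradient. Thus $|(A-\lambda_k)z_k|\le c\lambda_k$, and for $0<\epsilon<1$
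\[
 |Q_Nz_k|\le c/\epsilon\qquad\text{if }\lambda_k\le(1-\epsilon)\lambda .
\]
Integration by parts gives $\langle\cL_\phi\xi,\Phi_k\rangle=(\xi,\phi_k)$ for some $\phi_k\in H$ with $|\phi_k+z_k|\le c$. By \eqref{eq:weyl}, only $(\epsilon+o(1))N$ indices $k\le N$ have $\lambda_k>(1-\epsilon)\lambda$. So \eqref{eq:gauss} gives, for large $N$,
\[
 \E\|A^{-1/2}P_N\cL_\phi\xi\|_2^2\le c\lambda^{-1-2\gamma}\sum_{k\le N}\frac{|Q_N\phi_k|^2}{\lambda_k}
 \le c\lambda^{-1-2\gamma}\big(\epsilon^{-2}\log N+\epsilon N\big).
\]
Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{Prop}\label{prop:decouple}
$J_N(\cL_U\xi)=\oP(1)$ and $J_N(\cL_U\cK_\nu\cL_U\xi)=\oP(1)$.
\end{Prop}

\begin{proof}
\emph{Step 1: a nearby flow independent of $\xi$.} Let $U'$ solve \eqref{eq:abs} with the noise $P_NA^{-\gamma}dW$. It depends only on $W_1,\dots,W_N$. The difference $\rho=U-U'-\xi$ satisfies
\[
 \partial_t\rho+\nu A\rho=-B(\xi+\rho,U)-B(U',\xi+\rho),\qquad\rho(0)=0.
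\]
Test with $\rho$, and use \eqref{eq:B} and $U'=U-\xi-\rho$. We get
\[
 \tfrac12\tfrac d{dt}|\rho|^2+\nu|\nabla\rho|^2\le(2\|U\|_\infty+\|\xi\|_\infty)(|\xi|+|\rho|)|\nabla\rho| .
\]
Gronwall's lemma gives $\sup_t|\rho|+\|\nabla\rho\|_2\le O(1)\|\xi\|_2=\OP(\lambda^{-\gamma})$.

Put $v=P_NU'$, so that $U^N-v=\rho^N$ and $U-v=Q_NU+\rho^N$. By \eqref{eq:sob},
\[
 \|\rho^N\|_\infty\le c\lambda^{1/2}\sup_t|\rho|=\oP(\lambda^{-1/2}),\qquad
 \|Q_NU\|_4^2\le c\lambda^{-1}\sup_t|\nabla U|\,\|AQ_NU\|_2=o(\lambda^{-1}).
\]
Hence
\begin{equation}\label{eq:Uv}
 \|U-v\|_\infty=\oP(1),\qquad\|U-v\|_4=\oP(\lambda^{-1/2}).
\end{equation}

\emph{Step 2: changing the test function.} Define $J_N'$ like $J_N$, with $v$ in place of $U^N$. Since $r\ge1$,
\[
 |J_N(G)-J_N'(G)|\le\lambda^{1+2\gamma-r}\|\nabla\rho\|_2\|A^{-1/2}P_NG\|_2\le\OP(\lambda^\gamma)\|A^{-1/2}P_NG\|_2 .
\]
The right side is $\oP(1)$ for $G=\cL_U\xi$ by Lemma~\ref{lem:local}. It is $\OP(\lambda^{-1/2})$ for $G=\cL_U\cK_\nu\cL_U\xi$ by Lemmas~\ref{lem:K} and \ref{lem:gauss}. So we may replace $J_N$ by $J_N'$. With \eqref{eq:J} we also get
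\begin{equation}\label{eq:Jp}
 |J_N'(G)|\le\OP(\delta^{-1})\|A^{-1/2}G\|_2,\qquad\text{uniformly in }G.
\end{equation}

\emph{Step 3: changing the transporting field.} By \eqref{eq:B}, \eqref{eq:Uv} and Lemmas~\ref{lem:K} and \ref{lem:gauss},
\begin{align*}
 \|A^{-1/2}(\cL_U-\cL_v)\xi\|_2&\le2\|U-v\|_4\|\xi\|_4=\oP(\delta),\\
 \|A^{-1/2}(\cL_U\cK_\nu\cL_U-\cL_v\cK_\nu\cL_v)\xi\|_2&\le c\lambda^{-1/2}\|U-v\|_\infty(\|U\|_\infty+\|v\|_\infty)\|\xi\|_2=\oP(\delta).
\end{align*}
In view of \eqref{eq:Jp}, it remains to treat $J_N'(\cL_v\xi)$ and $J_N'(\cL_v\cK_\nu\cL_v\xi)$. Each is the value at $\xi$ of a linear functional on $L^2(0,T;H)$ that has norm $\OP(\delta^{-1})$ and is independent of $\xi$. Apply the second bound in \eqref{eq:gauss} conditionally on $W_1,\dots,W_N$. Both terms are $\OP(\delta^{-1}\lambda^{-1-\gamma})=\OP(\lambda^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
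Write $\nu_j=\nu_N^{(j)}$, $Y_j=U-U^{(j)}$, $y_j=\|wY_j\|_2$ and $\eta_j=Y_j-\xi$. Then $G_j=\cL_UY_j-B(Y_j)$. Since $Q_NU=\xi+Q_NS+\cK_\nu F$, we have
\begin{equation}\label{eq:rec}
 \eta_{j+1}=Q_NS+(\cK_\nu-\cK_{\nu_j})F+\cK_{\nu_j}G_j .
\end{equation}
Note that $\|wQ_NS\|_2\le ce^{-\nu\lambda t_N/4}$ is smaller than any power of $\lambda$.

\emph{Step 1.} We show by induction on $j$ that
\begin{equation}\label{eq:ind}
 \sup_t|A^sY_j|=\oP(1),\qquad y_j=\OP(\lambda^{-\gamma}+\lambda^{-1-\theta-j/2}).
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:F} and \eqref{eq:tail}. Assume it for some $j$. Then $\|Y_j\|_\infty=\oP(1)$, so $[G_j]\le\OP(1)y_j$. By \eqref{eq:J} and \eqref{eq:repj},
\[
 |\nu_j-\nu|\le\OP(\lambda^{-r})(1+|J_N(G_j)|)\le\OP(\lambda^{-r})(1+y_j/\delta)=\OP(\lambda^{-1/2}),
\]
where we used $y_j=\OP(\lambda^{-1-\theta})$. In particular, Lemma~\ref{lem:K} applies with $\mu=\nu_j$ on events whose probability tends to one. That lemma is deterministic, so it does not matter that $\nu_j$ depends on the whole path.

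Its last bound, together with \eqref{eq:B} and $Y_{j+1}=Q_NU-\cK_{\nu_j}B(U^{(j)})$, gives the first part of \eqref{eq:ind} for $j+1$. By \eqref{eq:tracebd}, $\|A^{-1}Q_NF\|_2=O(\lambda^{-5/4})$. Since $5/4+r\ge\gamma+1$, it follows that
\begin{equation}\label{eq:KF}
 \|(\cK_\nu-\cK_{\nu_j})F\|_2\le\OP(\lambda^{-1/2}\delta)\,(1+|J_N(G_j)|).
\end{equation}
Now \eqref{eq:rec} yields
\begin{equation}\label{eq:eta}
 \|w\eta_{j+1}\|_2\le\OP(\lambda^{-1/2})(\delta+y_j).
\end{equation}
As $y_{j+1}\le\|\xi\|_2+\|w\eta_{j+1}\|_2$, the induction is complete.

\emph{Step 2.} Let $j\ge2r-1$. Then $y_{j-1}=\OP(\lambda^{-\gamma})$ by \eqref{eq:ind}, and $\|w\eta_j\|_2=\OP(\delta)$ by \eqref{eq:eta}. Therefore
\[
 [B(Y_j)]\le2\|\xi\|_4^2+2\|\eta_j\|_\infty\|w\eta_j\|_2=\oP(\delta),\qquad[G_j-\cL_U\xi]=\OP(\delta).
\]
Proposition~\ref{prop:decouple} and \eqref{eq:J} give
\begin{equation}\label{eq:JG}
 J_N(G_j)=J_N(\cL_U\eta_j)+\oP(1)=\OP(1).
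\end{equation}

\emph{Step 3.} Let $j\ge2r$, so that Step 2 applies to both $j-1$ and $j$. By \eqref{eq:rec},
\[
 \eta_j-\cK_\nu\cL_U\xi=Q_NS+(\cK_\nu-\cK_{\nu_{j-1}})F+\cK_{\nu_{j-1}}(G_{j-1}-\cL_U\xi)+(\cK_{\nu_{j-1}}-\cK_\nu)\cL_U\xi .
\]
Each term on the right is $\oP(\delta)$ in the norm $\|w\,\cdot\,\|_2$. For the second term use \eqref{eq:KF} and \eqref{eq:JG}. For the third use Lemma~\ref{lem:K} and Step 2. For the fourth use Lemma~\ref{lem:K} and $\nu_{j-1}-\nu=\oP(1)$. By \eqref{eq:JG}, \eqref{eq:J} and Proposition~\ref{prop:decouple},
\[
 J_N(G_j)=J_N(\cL_U\cK_\nu\cL_U\xi)+\oP(1)=\oP(1).
\]
So \eqref{eq:repj} becomes
\begin{equation}\label{eq:lin}
 \lambda^r(\nu_N^{(j)}-\nu)=\Delta_N/\Gamma+\oP(1),
\end{equation}
and \eqref{eq:Delta} finishes the proof.
\end{proof}

\subsection{Asymptotic Optimality}

The process $U^N$ does not solve a closed equation, and we have no formula for its likelihood. The following one-sided comparison is enough. Its idea is to change only the drift of $W_1,\dots,W_N$ and to let the hidden modes adjust.

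\begin{Prop}\label{prop:LR}
Let $h_N\to h$ in $\mathbb R$ and $\mu=\mu_N=\nu+h_N\lambda^{-r}$. For large $N$ there are positive random variables $L_N$ such that
\[
 \log L_N=h\Delta_N-\tfrac12h^2\Gamma+\oP(1)
\]
and $\E_\mu\phi(U^N)\ge\E[L_N\phi(U^N)]$ for every measurable $\phi\ge0$. The expectation on the right is taken under the viscosity $\nu$.
\end{Prop}

\begin{proof}
Consider, path by path, the equation in $Q_NH$
\[
 \partial_te+\mu Ae+Q_N(\cL_Ue+B(e))=(\nu-\mu)AQ_NU,\qquad e(0)=0 .
\]
Its energy inequality is
\[
 \tfrac12\tfrac d{dt}|e|^2+\mu|\nabla e|^2\le\|U\|_\infty|e||\nabla e|+|\mu-\nu||\nabla Q_NU||\nabla e| .
\]
The Galerkin and uniqueness arguments for the 2D Navier-Stokes equations \cite{Te} apply without change. They give a unique solution in $C([0,T];H)\cap L^2(0,T;V)$, which is adapted because the Galerkin approximations are. Since $|e|\le\lambda^{-1/2}|\nabla e|$, the first term on the right is absorbed for large $N$. By \eqref{eq:tail},
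\[
 \sup_t|e|+\|\nabla e\|_2=O(\lambda^{-r-1/2-\theta})=O(\delta).
\]
Hence $\|e\|_2=O(\lambda^{-1/2}\delta)$ and $\|e\|_4^2=O(\delta^2)$. Define
\[
 \beta=(\mu-\nu)A^{1+\gamma}U^N+A^\gamma P_N(\cL_Ue+B(e)),\qquad L_N=\exp\Big(-\int_0^T(\beta,dW)-\tfrac12\|\beta\|_2^2\Big).
\]
By \eqref{eq:B}, the second term of $\beta$ has norm at most $\delta^{-1}(2\|U\|_\infty\|e\|_2+\|e\|_4^2)=O(\lambda^{-1/2})$. With \eqref{eq:Delta}, this gives the expansion of $\log L_N$.

The process $U^*=U+e$ satisfies $P_NU^*=U^N$, $U^*(0)=U_0$ and
\[
 dU^*+(\mu AU^*+B(U^*))\,dt=A^{-\gamma}(dW+\beta\,dt).
\]
Let $\tau\le T$ stop $\int_0^t|\beta|^2dt'$ at a level $K$. By Girsanov's theorem, $W+\int_0^{\cdot\wedge\tau}\beta\,dt$ is a cylindrical Brownian motion under an equivalent measure, whose density equals $L_N$ on the event $\{\|\beta\|_2^2<K\}$. On this event, pathwise uniqueness shows that $U^*$ is the solution with viscosity $\mu$ driven by that Brownian motion. Therefore
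\[
 \E_\mu\phi(U^N)\ge\E\big[L_N\phi(U^N)\,;\ \|\beta\|_2^2<K\big].
\]
Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
We follow the classical Bayesian argument of H\'ajek and Le Cam, in its mixed normal form \cite{Je}, and check that the one-sided comparison suffices. Let $\varphi$ be the (random) density of the centered normal law with variance $1/\Gamma$. Given $\Gamma$, the variable $\Delta/\Gamma$ has density $\varphi$, and
\begin{equation}\label{eq:shift}
 \varphi(x)\,e^{h\Gamma x-h^2\Gamma/2}=\varphi(x-h).
\end{equation}

Let $h_1,\dots,h_n$ be a uniform grid in $[-C,C]$, where $C>1$, and let $L_{N,i}$ be the corresponding variables from Proposition~\ref{prop:LR}. For any estimator,
\[
 \mathcal R_N(\vartheta_N,C)\ge\frac1n\sum_i\E\big[L_{N,i}\,\ell(\lambda^r(\vartheta_N-\nu)-h_i)\big]
 \ge\E\inf_{z\in\mathbb R}\frac1n\sum_iL_{N,i}\,\ell(z-h_i).
\]
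The infimum is a nonnegative continuous function of the vector $(L_{N,i})_i$, which converges in law to $(e^{h_i\Delta-h_i^2\Gamma/2})_i$. We let $N\to\infty$ and then $n\to\infty$, using Fatou's lemma each time. The Riemann sums converge uniformly in $z$ because $\ell$ is bounded and uniformly continuous. With \eqref{eq:shift} we obtain
\[
 \liminf_N\mathcal R_N(\vartheta_N,C)\ge\frac1{2C}\,\E\int_{\mathbb R}\Big(\inf_z\int_{-C}^C\varphi(x-h)\,\ell(z-h)\,dh\Big)dx .
\]
Anderson's inequality states that $\int\varphi(y)\ell(y+z)\,dy\ge\int\varphi(y)\ell(y)\,dy$ for all $z$. So for $|x|\le C-\sqrt C$ the infimum is at least $\int\varphi\ell-\sup\ell\cdot\int_{|y|>\sqrt C}\varphi$. Consequently
\[
 \liminf_N\mathcal R_N(\vartheta_N,C)\ge(1-C^{-1/2})\Big(\E\,\ell(\Gamma^{-1/2}\cZ)-\sup\ell\cdot\Prb\big(\Gamma^{-1/2}|\cZ|>\sqrt C\big)\Big).
\]
Letting $C\to\infty$ proves the lower bound.

For the second claim let $h_N\to h$ and $\mu_N=\nu+h_N\lambda^{-r}$, and let $\phi\ge0$ be bounded and continuous on $\mathbb R$. Proposition~\ref{prop:LR}, \eqref{eq:lin}, Fatou's lemma and \eqref{eq:shift} give
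\[
 \liminf_N\E_{\mu_N}\phi\big(\lambda^r(\nu_N^{(j)}-\mu_N)\big)\ge\E\big[e^{h\Delta-h^2\Gamma/2}\phi(\Delta/\Gamma-h)\big]=\E\,\phi(\Gamma^{-1/2}\cZ).
\]
Applying this to $\phi=\ell$ and to $\phi=\sup\ell-\ell$ shows that the risk at $\mu_N$ converges to $\E\,\ell(\Gamma^{-1/2}\cZ)$. Every sequence in $[-C,C]$ has a convergent subsequence, so the convergence is uniform over $|h_N|\le C$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{Rmk}
By \eqref{eq:Delta} and part (iv), $\|A^{1+\gamma}U^N\|_2\,(\nu_N^{(j)}-\nu)$ is asymptotically standard normal for $j\ge2r$. This gives confidence intervals from $U^N$ alone, by the same formula in all three regimes and without measuring $\cB$. The variance in part (iii) is smallest at $\alpha=\gamma$, where it equals $1/\Gamma$. For $\gamma>5/4$ this value is
\[
 \frac1\Gamma=\frac{(2\gamma-\frac12)\,\pi\nu^2}{\int_0^T\int_{\partial\Dom}|B(U)|^2}.
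\]
\end{Rmk}

\begin{Rmk}
The gain in rate needs both the wall and the nonlinearity. For the linear Stokes equation, and for the Navier-Stokes equations on the torus, $\tilde\nu_N$ has rate $N$ for every $\gamma>1$ \cite{HR,CG}. We do not claim that the bound $O(N^{-1/2})$ for $\check\nu_N-\tilde\nu_N$ is sharp, nor that $\lceil2r\rceil$ is the smallest sufficient number of steps in \eqref{eq:new}.
\end{Rmk}

\end{document}
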